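\documentclass{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\vm}{v_{\max}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Near-Optimal Continuous Time Gathering in Three Dimensions with Limited Visibility and Bearing-Only Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}

We consider $N$ identical, memoryless point agents in $\mathbb{R}^3$ that sense only the directions to the agents within a range $V$, move with speed at most $\vm$, and merge when they meet. We give them the following rule: an agent whose neighbors all lie strictly on one side of a plane through it moves along the axis of a widest circular cone inside the cone spanned by its bearings, at a speed computed from those bearings; any other agent stands still. If the initial visibility graph is connected, the agents gather within time $\frac47(N-1)V/\vm$, and also within time $O\big((R/\vm)\log(2+R/V)\big)$, where $R$ is the radius of the initial constellation. The first bound is within a factor $8/7$ of the worst-case optimum. The second is within a logarithmic factor of the time $R/\vm$ that fully informed agents need. The best earlier continuous time bound in space known to us is $O(N^{3/2}R/\vm)$. We also show that a factor $\sqrt{\log(R/V)}$ is unavoidable in the worst case for bearing-only rules in space that commute with rotations and reflections and never move an agent away from a neighbor.

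\section{Introduction}

This paper is about how quickly agents with very poor sensors can meet in three-dimensional space. The agents have no names, no memory, no compass and no means of communication. Each one sees the directions, but not the distances, to the agents within range $V$, and continuously sets its velocity as a function of these directions. Throughout, $N$ is the number of agents, $R$ is the radius of the smallest ball containing their initial positions, and the initial visibility graph is connected. In this introduction the range and the speeds are of order one, and $R\ge2$.

We shall prove that one explicit rule of motion, which needs no knowledge of $N$, $R$ or $V$, gathers the agents in $\mathbb{R}^3$ in time
\[
O\big(\min\{N,\ R\log R\}\big).
\]

We mention only the work closest to this result. Convergence under a hard visibility limit goes back to Ando, Oasa, Suzuki and Yamashita \cite{Ando}, whose agents measure distances. Gordon, Wagner and Bruckstein \cite{Gordon} proposed a planar bearing-only rule in continuous time, in which an agent moves at constant speed along the bisector of the sector containing its neighbors. Our starting point is the paper of Bellaiche and Bruckstein \cite{BB}, where the velocity is proportional to the sum of the two extreme bearings. Using the perimeter of the convex hull as a Lyapunov function, they proved gathering in the plane in time $O(NR)$, which is sharp for their rule. Li, Markarian, Meyer auf der Heide and Podlipyan \cite{Li} obtained the same order for a wide class of planar ``contracting'' rules. The strongest planar bounds we know are due to Kempkes, Kling and Meyer auf der Heide \cite{KKM}, who showed that the constant speed bisector rule takes time $O(N)$ and $O(R\log R)$. Their analysis follows the length of the polygon bounding the visibility graph, and is thus tied to the plane.

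Much less was known in space. Braun, Castenow and Meyer auf der Heide \cite{Braun} averaged the perimeters of planar projections and proved the bound $O(N^{3/2}R)$ for contracting rules in $\mathbb{R}^3$, among them a bearing-only extension of the bisector rule. When $R$ is of order $N$, this is $O(N^{5/2})$. For agents that also measure distances and move in synchronous rounds, Castenow et al.\ \cite{Castenow} proved that $O(R^2)$ rounds suffice in any dimension. Our theorem gives, in space, both of the orders that \cite{KKM} gives in the plane. We also construct constellations in space that force time $\Omega(R\sqrt{\log R})$ on a natural class of bearing-only rules containing ours.

The proof uses a different Lyapunov function. We count the connected pieces of the visibility graph inside a half-space, and integrate this count over all half-spaces with an exponential weight. Such counts belong to the persistent homology transform of Turner, Mukherjee and Boyer \cite{TMB}, and we write them as sums of vertex indices in the manner of Banchoff \cite{Banchoff}. The new ingredient is an inequality for spherical convex polygons. It shows that, at a suitable speed, each agent removes pieces faster than it creates them.

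\section{The gathering problem in space}

Let $P_1,\dots,P_N\in\mathbb{R}^3$, $N\ge2$, be the positions of the agents, initially distinct. Agents $i$ and $j$ are \emph{neighbors} if $0<\|P_j-P_i\|\le V$, and these pairs are the edges of the \emph{visibility graph}. Agent $i$ senses the list $U_i$ of bearings
\[
u_{ij}=\frac{P_j-P_i}{\|P_j-P_i\|}
\]
to its neighbors. As in \cite{BB}, agents that meet continue as a single agent.

For a nonempty finite list $U$ of unit vectors, put
\[
C=C(U)=\{n\in S^2:\ n\cdot u>0\text{ for all }u\in U\},
\]
and let $|C|$ be the area of this spherical polygon. If $C$ is empty, the agent is \emph{surrounded}. Otherwise the closure of $C$ is $\overline C=\{n\in S^2:n\cdot u\ge0\text{ for all }u\in U\}$, and we define a unit vector $c$ and an angle $\alpha\in(0,\pi/2]$ as follows.
\begin{itemize}
\item If $U$ spans $\mathbb{R}^3$, then $n\cdot\sum_{u\in U}u>0$ on $\overline C$, so the convex hull of $\overline C$ misses the origin. Write its point nearest to the origin as $(\cos\alpha)\,c$.
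\item If $U$ does not span $\mathbb{R}^3$, it lies in an arc of a great circle of length less than $\pi$. Let $c$ be the midpoint of the shortest such arc, and let $\alpha=\pi/2$.
\end{itemize}
Thus $c$ is the center of a smallest spherical cap containing $C$, and $\alpha$ is its radius. Equivalently, $c$ is the axis of a widest circular cone inside the cone spanned by the bearings. We shall use two properties.
\begin{itemize}
\item[(P1)] $c\in\overline C$, and $c\cdot n\ge\cos\alpha\ge0$ for all $n\in\overline C$.
\item[(P2)] There are at most three unit vectors $\omega_j\perp c$ with $(\cos\alpha)c+(\sin\alpha)\omega_j\in\overline C$ whose convex hull contains $0$. In particular, every closed half of the unit circle orthogonal to $c$ contains some $\omega_j$.
\end{itemize}
In the first case, the plane $c\cdot n=\cos\alpha$ supports the convex hull of $\overline C$ at its nearest point. By Carath\'eodory's theorem, that point is a convex combination of at most three points of $\overline C$ in this plane, and both properties follow. In the second case, $c$ is a positive combination of the ends of the arc and makes an acute angle with every bearing, which gives (P1). The two unit normals of a plane through the origin containing $U$ give (P2).

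Fix $v_0>0$. The rule of motion is
\begin{equation}\label{eq:rule}
\frac{dP_i}{dt}=F(U_i),\qquad
F(U)=\begin{cases}v_0\,c/b&\text{if }C\neq\emptyset,\\ 0&\text{if }C=\emptyset,\end{cases}
\qquad b=\frac{1+\cos\alpha}{2}-\frac{|C|}{32\pi}.
\end{equation}
It depends only on the set of bearings. Since $|C|\le2\pi$, we have $7/16\le b\le1$, so the speed never exceeds
\[
\vm=\tfrac{16}{7}\,v_0 .
\]

The function $F$ is discontinuous, as is the rule of \cite{Gordon}, so we specify what a solution is. We use the standard convexification, which allows sliding along discontinuities. Let $\mathcal F(U)$ be the convex hull of all limits of $F(U')$ as lists $U'$ of the same length tend to $U$. It contains $F(U)$, and nothing else where $F$ is continuous.

A \emph{motion} is a succession of \emph{phases}. At the start of a phase, merge coincident agents and let $G$ be the visibility graph. During the phase the positions are absolutely continuous and satisfy
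\begin{equation}\label{eq:incl}
\dot P_i\in\mathcal F(U_i)\quad\text{for almost every }t,
\end{equation}
where $U_i$ lists the current bearings to the neighbors of $i$ in $G$. The phase ends when two agents meet or a new pair comes within range. The motion ends when one agent is left. Motions need not be unique, and our upper bounds hold for all of them.

We first check that motions exist and that $G$ remains the true visibility graph throughout a phase. Thus the agents do not have to remember $G$.

\subsection{Neighbors are never lost}

\begin{theorem}\label{thm:conn}
Every constellation with a connected visibility graph has a motion under \eqref{eq:rule}. In every such motion, the distance between neighbors never increases, there are finitely many phases, and the agents stay in the smallest ball containing their initial positions.
\end{theorem}

\begin{proof}
By (P1), the vector $v=F(U)$ satisfies
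\begin{equation}\label{eq:signs}
v\cdot u\ge0\quad(u\in U),\qquad\qquad v\cdot n\ge0\quad(n\in C(U)).
\end{equation}
If $n\in C(U)$, then $n\in C(U')$ for all $U'$ near $U$. So \eqref{eq:signs} passes to limits and convex combinations, and holds for all $v\in\mathcal F(U)$.

Fix the graph $G$ of a phase. Let $\Omega$ be the open set of constellations with distinct positions in which all pairs not joined in $G$ are farther apart than $V$. On $\Omega$, the right side of \eqref{eq:incl} is bounded and upper semicontinuous, with nonempty compact convex values. An inclusion of this kind has a solution from every initial point, and every solution extends for all time or until it reaches the boundary of the domain \cite[\S7]{Filippov}. For an edge $ij$ of $G$, \eqref{eq:signs} gives
\[
\frac{d}{dt}\|P_j-P_i\|=-u_{ij}\cdot\dot P_i-u_{ji}\cdot\dot P_j\le0 .
\]
Hence $G$ is the visibility graph during the whole phase. A phase can end only with a merger or a new edge, and this can happen only finitely often.

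Put the origin at the center of the ball. At almost every time, the derivative of the Lipschitz function $\max_j\|P_j\|$ equals that of $\|P_i\|$ for a farthest agent $i$. Every other agent satisfies $P_i\cdot(P_j-P_i)<0$, so $-P_i/\|P_i\|\in C(U_i)$. By \eqref{eq:signs}, the derivative is at most zero.
\end{proof}

\subsection{Gathering in near-optimal time}

Let $\ell$ be the total length of a shortest spanning tree of the initial visibility graph, so that $\ell\le(N-1)V$. Our main result is the following.

\begin{theorem}\label{thm:main}
From any constellation in $\mathbb{R}^3$ with a connected visibility graph, every motion under \eqref{eq:rule} gathers the agents at one point. The gathering time $T$ satisfies both
\begin{equation}\label{eq:linear}
T\le\frac{\ell}{4v_0}\le\frac47\,\frac{(N-1)V}{\vm}
\end{equation}
and
\begin{equation}\label{eq:log}
T\le\frac{R}{v_0}\big(1+10^6\ln\nu\big),\qquad \nu=\min\big\{N,\ (1+2R/V)^3\big\}.
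\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:conn} we may assume $\|P_i(t)\|\le R$ at all times. Let $\delta=10^{-6}$ and fix $0<\lambda\le\delta/R$. For a direction $n\in S^2$, call $n\cdot P_i$ the \emph{height} of agent $i$. Let $\beta(n,s,t)$ be the number of connected components of the visibility graph at time $t$, restricted to the agents of height less than $s$. Our Lyapunov function is
\[
\Phi(t)=\frac1{4\pi}\int_{S^2}\phi(n,t)\,dn,\qquad
\phi(n,t)=\int_{-\infty}^{\infty}\beta(n,s,t)\,\lambda e^{-\lambda s}\,ds .
\]
For any agent $i$ we have $\beta\ge1$ when $s>n\cdot P_i$, so $\phi\ge e^{-\lambda n\cdot P_i}\ge1-\lambda n\cdot P_i$. Averaging over $n$ gives
\begin{equation}\label{eq:one}
\Phi(t)\ge1 .
\end{equation}
We shall show that $\Phi$ decays exponentially for as long as two or more agents remain.

Fix a time in a phase, and a direction $n$ for which all heights differ. This excludes only a null set of directions. Consider the graph restricted to the agents strictly lower than $i$, and let $m_i(n)$ be the number of its components that contain a neighbor of $i$. As $s$ passes the height of $i$, the count $\beta$ changes by $1-m_i(n)$. Therefore
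\begin{equation}\label{eq:index}
\phi(n,t)=\sum_i\big(1-m_i(n)\big)\rho_i(n),\qquad \rho_i(n)=e^{-\lambda n\cdot P_i}\in[e^{-\delta},e^{\delta}].
\end{equation}

Within a phase, $\beta(n,s,t)$ and $\beta(n,s,t')$ can differ only if $s$ lies between the heights of some agent at times $t$ and $t'$. Since $\beta\le N$, the functions $\phi(n,\cdot)$ are Lipschitz, uniformly in $n$, and so is $\Phi$. The numbers $m_i(n)$ are locally constant in time while the heights are distinct. By dominated convergence we may thus differentiate \eqref{eq:index} under the integral whenever all velocities exist. We obtain, for almost every $t$,
\begin{equation}\label{eq:deriv}
\dot\Phi+\lambda v_0\Phi=-\frac{\lambda}{4\pi}\sum_i\int_{S^2}\big(1-m_i(n)\big)\big(n\cdot\dot P_i-v_0\big)\rho_i(n)\,dn .
\end{equation}

The number $m_i(n)$ depends on the whole constellation, but the bearings of agent $i$ bound it. Call two bearings $u,u'$ \emph{linked} if $u\cdot u'\ge\frac12$. Let $k_U(n)$ be the number of components into which the links divide $\{u\in U:u\cdot n<0\}$. Two neighbors of $i$ with linked bearings, at distances $r,r'$ from $i$, see each other, because their squared distance is at most
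\[
r^2+r'^2-rr'\le\max\{r,r'\}^2\le V^2 .
\]
Hence $m_i(n)=0$ on $C(U_i)$, while $1\le m_i(n)\le k_{U_i}(n)$ for almost every other $n$. We now need the following geometric inequality, proved in Appendix 1. Here $z_+=\max\{z,0\}$.

\begin{lemma}\label{lem:main}
Let $U$ be a nonempty finite list of unit vectors in $\mathbb{R}^3$, let $v\in\mathcal F(U)$, and let $\rho:S^2\to[e^{-\delta},e^{\delta}]$ be measurable, with $\delta=10^{-6}$. Then
\begin{equation}\label{eq:key}
\int_{C(U)}(n\cdot v-v_0)\,\rho\,dn\ \ge\ \int_{S^2}\big(k_U(n)-1\big)_+\,(n\cdot v-v_0)_+\,\rho\,dn .
\end{equation}
\end{lemma}

The $i$-th integral in \eqref{eq:deriv} is at least the left side of \eqref{eq:key} minus its right side, with $U=U_i$, $v=\dot P_i$ and $\rho=\rho_i$. So $\dot\Phi\le-\lambda v_0\Phi$ almost everywhere in each phase.

At the end of a phase, edges are added or vertices are identified. For any $s$ that is not the height of an agent at that moment, this cannot increase $\beta$. So $\Phi$ has no upward jumps, and until gathering we have $1\le\Phi(t)\le e^{-\lambda v_0t}\Phi(0)$. It follows that $T$ is finite and that
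\begin{equation}\label{eq:T}
T\le\frac{\ln\Phi(0)}{\lambda v_0}\qquad\text{for every }0<\lambda\le\delta/R .
\end{equation}

It remains to estimate $\Phi(0)$, which we do in two ways. Agents chosen from different components are more than $V$ apart. The balls of radius $V/2$ around them are disjoint and lie in a ball of radius $R+V/2$, so $\beta\le\nu$. Also $\beta=0$ for $s\le-R$. Hence $\Phi(0)\le\nu e^{\lambda R}$, and $\lambda=\delta/R$ in \eqref{eq:T} gives \eqref{eq:log}.

Next, let $E$ be the set of the $N-1$ edges of a shortest spanning tree. Discarding the other edges cannot decrease $\beta$. The number of components of a forest is its number of vertices minus its number of edges, so
\[
\phi(n,0)\le\sum_ie^{-\lambda n\cdot P_i}-\sum_{ij\in E}e^{-\lambda\max\{n\cdot P_i,\,n\cdot P_j\}} .
\]
The mean of $n\cdot P_i$ over the sphere is zero. The mean of $\max\{n\cdot P_i,n\cdot P_j\}$ is therefore that of $\frac12|n\cdot(P_i-P_j)|$, namely $\frac14\|P_i-P_j\|$. Thus $\Phi(0)\le1+\lambda\ell/4+O(\lambda^2)$, and letting $\lambda\to0$ in \eqref{eq:T} gives \eqref{eq:linear}.
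\end{proof}

\section{Generalizations}

The proofs use the rule only through its boundedness, \eqref{eq:signs} and \eqref{eq:key}. Theorem \ref{thm:main} therefore holds, with $\vm$ still denoting $16v_0/7$, for every bounded rule in $\mathbb{R}^3$ whose convexification has these two properties. If \eqref{eq:key} is known for some other $\delta>0$, then $1/\delta$ replaces $10^6$.

Agents confined to a plane are covered as well. If their bearings fill a sector of angle $\psi<\pi$, then $C$ is a lune of area $2(\pi-\psi)$, and \eqref{eq:rule} moves the agent along the bisector with speed
\[
\frac{16\pi}{7\pi+\psi}\,v_0 .
\]
This rule belongs to the variable speed family of \cite[Section 3 of the arXiv version]{BB}. Convexifying within the plane gives a subset of $\mathcal F(U)$, so the planar motions obey \eqref{eq:linear} and \eqref{eq:log}. For comparison, the main rule of \cite{BB} has top speed $2v_0$, and takes time asymptotic to $N^2V/(4\pi^2v_0)$ on a regular $N$-gon of side $V$.

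\section{Some slow constellations}

We now test the two bounds of Theorem \ref{thm:main} on particular constellations.

\subsection{A straight chain}

Place the agents on a line at spacing $V$. With speed limit $\vm$, the two end agents cannot meet before time $\frac12(N-1)V/\vm$, whatever they know. So no method can improve the worst-case bound \eqref{eq:linear} by more than a factor $8/7$.

More generally, in any constellation some agent starts at distance at least $R$ from the meeting point. Hence \eqref{eq:log} is within a factor $O(\log\nu)$ of the optimum for \emph{every} connected constellation.

\subsection{A tree of perpendicular segments}

Consider a rule $F'$ that assigns to each finite set of bearings a velocity of norm at most $\vm$. Call it \emph{isotropic} if $F'(OU)=OF'(U)$ for every orthogonal map $O$, and \emph{safe} if $F'(U)\cdot u\ge0$ for all $u\in U$. The rule \eqref{eq:rule} has both properties. Motions of $F'$ are defined as in Section 2.

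\begin{theorem}\label{thm:lower}
There are connected constellations in $\mathbb{R}^3$, with $R/V$ arbitrarily large, from which every isotropic safe rule has a motion that does not gather before time
\[
\frac{R}{5\vm}\sqrt{\ln N}\ \ge\ \frac{R}{5\vm}\sqrt{\ln(R/V)} .
\]
\end{theorem}

\begin{proof}
We use the fact that $m$ steps of length $L$, each perpendicular to the current radius, lead only about $L\sqrt m$ from the center. This device is familiar from Besicovitch's solution of the lion and man problem \cite{Littlewood}.

Let $V=1$, $m\ge2$, $L=5^{m+1}$ and $h_k=2\cdot5^{m-k}$. A \emph{bar} of level $k$ is a horizontal segment of half-length $L$, perpendicular to the radial direction at its midpoint, which is at distance $L\sqrt k$ from the vertical axis. Its ends are at distance $L\sqrt{k+1}$ from the axis.

Start with one bar of level $1$ at height $0$, and call its midpoint the root. To each bar of level $k<m$ attach two vertical \emph{posts}, one centered at each end, with half-lengths $h_k$ and $2h_k$. Make each of the four ends of these posts the midpoint of a bar of level $k+1$. A path from the root to a leaf has horizontal length $mL$ and vertical length between $10$ and $5^m$. Prolong the bars of level $m$, by at most $L-10$ at each end, so that all these paths have length $(m+1)L$.

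Put an agent at every point whose distance from the root along the tree is an integer. There are $2\cdot4^{m-1}$ leaves, and every point is within $L\sqrt{m+4}$ of the axis and within $L$ of height $0$. Hence
\[
L\le R\le L\sqrt{m+5},\qquad N\le4^m(m+1)L\le e^{5m}.
\]
Segments that were attached to each other are perpendicular. Appendix 2 shows that all other pairs of segments are more than $1$ apart.

Isotropy and safety give $F'(\{u\})=\kappa u$ for a constant $\kappa\in[0,\vm]$. Let all leaf agents move along the tree toward the root at speed $\kappa$, merging with the agents they reach, and let the others stand still. We check that this is a motion.

Suppose that two attached segments both carry agents other than the one at their junction. On the segment nearer the root, those agents are at least $1$ from the junction. By perpendicularity they are more than $1$ from those on the other segment. Thus neighbors always share a segment. Except at finitely many times, a moving agent therefore sees a single direction, and it moves as the rule prescribes. A standing agent sees $\{u,-u\}$, or $\{u,-u,u'\}$ with $u'\perp u$. In the first case $F'=0$ by isotropy. The second set is the limit, as $\varepsilon\downarrow0$, of
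\[
\{(\cos\varepsilon)u-(\sin\varepsilon)u',\ -(\cos\varepsilon)u-(\sin\varepsilon)u',\ u'\}.
\]
For these sets, reflection symmetry puts the velocity in the plane of $u$ and $u'$. The three vectors positively span that plane, so safety forces the velocity to vanish. Hence zero is an allowed velocity in the second case too.

This motion lasts at least
\[
\frac{(m+1)L}{\vm}\ge\frac{m+1}{\sqrt{m+5}}\,\frac{R}{\vm}\ge\frac{\sqrt m}{2}\,\frac{R}{\vm}\ge\frac{R}{5\vm}\sqrt{\ln N}.
\]
Finally, $N\ge R/V$ in any connected constellation.
\end{proof}

\section{Concluding remarks}

Bearings alone suffice to gather a connected swarm in space in time linear in the number of agents, and within a logarithmic factor of the time needed with full information. For isotropic safe rules in $\mathbb{R}^3$, with unit range and speed limit, the best guarantee over all connected constellations of radius at most $R$ and all motions is $O(R\log R)$ and is not $o(R\sqrt{\log R})$.

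We have not closed this gap, and we have not tried to optimize the constant $10^6$. In the plane our bounds have the same order as those of \cite{KKM}, and the tree of Section 4.2 is not available there. The proof of Lemma \ref{lem:main} is specific to the two-dimensional sphere, so dimensions four and higher are left open.

\begin{thebibliography}{99}
\bibitem{Ando} H. Ando, Y. Oasa, I. Suzuki and M. Yamashita. Distributed memoryless point convergence algorithm for mobile robots with limited visibility. \emph{IEEE Trans. Robotics and Automation} 15 (1999), 818--828.
\bibitem{Gordon} N. Gordon, I. A. Wagner and A. M. Bruckstein. Gathering multiple robotic a(ge)nts with limited sensing capabilities. \emph{ANTS 2004}, 142--153.
\bibitem{BB} L. I. Bellaiche and A. Bruckstein. Continuous time gathering of agents with limited visibility and bearing-only sensing. arXiv:1510.09115; \emph{Swarm Intelligence} 11 (2017), 271--293.
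\bibitem{Li} S. Li, C. Markarian, F. Meyer auf der Heide and P. Podlipyan. A continuous strategy for collisionless gathering. \emph{Theoretical Computer Science} 852 (2021), 41--60.
\bibitem{KKM} B. Kempkes, P. Kling and F. Meyer auf der Heide. Optimal and competitive runtime bounds for continuous, local gathering of mobile robots. \emph{SPAA 2012}.
\bibitem{Braun} M. Braun, J. Castenow and F. Meyer auf der Heide. Local gathering of mobile robots in three dimensions. \emph{SIROCCO 2020}; arXiv:2005.07495.
\bibitem{Castenow} J. Castenow, J. Harbig, D. Jung, P. Kling, T. Knollmann and F. Meyer auf der Heide. A unifying approach to efficient (near)-gathering of disoriented robots with limited visibility. arXiv:2206.07567.
\bibitem{TMB} K. Turner, S. Mukherjee and D. M. Boyer. Persistent homology transform for modeling shapes and surfaces. \emph{Information and Inference} 3 (2014), 310--344.
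\bibitem{Banchoff} T. Banchoff. Critical points and curvature for embedded polyhedra. \emph{J. Differential Geometry} 1 (1967), 245--256.
\bibitem{Filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Littlewood} J. E. Littlewood. \emph{A Mathematician's Miscellany}. Methuen, 1953.
\end{thebibliography}

\newpage
\begin{center}{\bf Appendix 1: Proof of Lemma \ref{lem:main}}\end{center}

We first set up coordinates and prove three facts. Fix $U$ with $C\ne\emptyset$, and write $k=k_U$ and $a=1-\cos\alpha\in(0,1]$. Parametrize the cap of radius $\alpha$ around $c$ by
\[
n(\xi,\omega)=(\cos\theta)\,c+(\sin\theta)\,\omega,\qquad 1-\cos\theta=a\xi,
\]
where $0\le\xi\le1$ and $\omega$ runs over the unit circle orthogonal to $c$. The area element is $a\,d\xi\,d\omega$. Since $(2-\xi)(2-a)-(2-a\xi)=2(1-a)(1-\xi)\ge0$, we have
\begin{equation}\label{eq:sin}
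\frac{\sin^2\theta}{\sin^2\alpha}=\frac{\xi(2-a\xi)}{2-a}\le\min\Big\{1-(1-\xi)^2,\ \frac{2\xi}{1+\cos\alpha}\Big\}.
\end{equation}

Write a bearing as $u=pc-y$ with $y\perp c$. Then $p\ge0$ by (P1), and $\|y\|^2=1-p^2$. Say that $u$ is \emph{negative at} $n$ if $u\cdot n<0$. For $n=n(\xi,\omega)$ this means that $\theta>0$ and $y\cdot\omega>p\cot\theta$. In that case $p<\sin\theta$, and $u$ stays negative when $\xi$ increases. Consequently
\[
\overline C=\{n(\xi,\omega):0\le\xi\le x(\omega)\}
\]
for a measurable function $x$ with values in $[0,1]$, and $x(\omega_j)=1$. If $\av{\cdot}$ denotes the mean over $\omega$, then $|C|=2\pi a\av x$.

Suppose $u$ is negative at some $n(\xi,\omega)$. The directions $\omega'$ for which $u$ is negative at $n(1,\omega')$ form an open arc centered at $y/\|y\|$. Its half-length $A\in(0,\pi/2]$ satisfies
\[
\|y\|\cos A=p\cot\alpha .
\]
This arc contains $\omega$ and no $\omega_j$. Suppose a second bearing $u'=p'c-y'$ is negative at some $n(\xi',\omega)$, with the same $\omega$, and let $\gamma$ be the angle between $y$ and $y'$. The two arcs overlap, so their union is an arc, and by (P2) it has length at most $\pi$. Therefore
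\begin{equation}\label{eq:arcs}
A+A'+\gamma\le\pi .
\end{equation}

\begin{fact}\label{f:link}
If $u$ is negative at $n(\xi,\omega)$, $u'$ is negative at $n(\xi',\omega)$, and $\xi+\xi'\le\frac12$, then $u$ and $u'$ are linked.
\end{fact}

\begin{proof}
Put $h=p/\sin\alpha$. Then $\|y\|\cos A=h\cos\alpha$ and $\|y\|\sin A=\sqrt{1-h^2}$. Since $p<\sin\theta$, the right side of \eqref{eq:sin} bounds $h^2$. The same holds for $h'=p'/\sin\alpha$. By \eqref{eq:arcs}, $\cos\gamma\ge\sin A\sin A'-\cos A\cos A'$, so
\[
u\cdot u'=pp'+\|y\|\|y'\|\cos\gamma\ \ge\ H-hh'\cos2\alpha,\qquad H=\sqrt{(1-h^2)(1-h'^2)} .
\]
If $\alpha\ge\pi/4$, then $u\cdot u'\ge H\ge(1-\xi)(1-\xi')\ge\frac12$.

If $\alpha<\pi/4$, put $q=h^2+h'^2$. By \eqref{eq:sin}, $q\le1/(1+\cos\alpha)<\frac34$, and hence $H\ge\sqrt{1-q}\ge1-\frac23q$. Also $(H-hh')(H+hh')=1-q$, and $H+hh'\le1$ by the Cauchy--Schwarz inequality, so $H-hh'\ge1-q$. Thus
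\begin{align*}
u\cdot u'&\ge(H-hh')\cos2\alpha+2H\sin^2\alpha\\
&\ge1-q\big(1-\tfrac23\sin^2\alpha\big)\ \ge\ 1-q\,\frac{1+\cos\alpha}{2}\ \ge\ \frac12 ,
\end{align*}
where we used $\sin^2\alpha\ge1-\cos\alpha$.
\end{proof}

\begin{fact}\label{f:k}
We have $k\le14$ everywhere. At $n(\xi,\omega)$ we have $k\le2$ if $\xi\le\frac12$, and $k\le1$ if $\xi<\max\{x(\omega),\frac12-x(\omega)\}$.
\end{fact}

\begin{proof}
Bearings from different components are more than $\pi/3$ apart. The caps of radius $\pi/6$ around them are disjoint, so $k\le2/(1-\cos\frac\pi6)<15$.

Let $\xi\le\frac12$, and suppose that three bearings are negative at $n(\xi,\omega)$. Each has $p<\sin\theta$, so each has $A\ge A_0$, where $\cos A_0=\tan\theta\cot\alpha$. The centers of the three arcs lie in the open semicircle centered at $\omega$, and by \eqref{eq:arcs} any two are at most $\pi-2A_0$ apart. So some two of the bearings have $\gamma\le\pi/2-A_0$. The angles $\arcsin p$ and $\arcsin p'$ lie in $[0,\theta]$, which gives $pp'+\|y\|\|y'\|\ge\cos\theta$. For this pair, therefore,
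\[
u\cdot u'\ge\big(pp'+\|y\|\|y'\|\big)\sin A_0\ge\cos\theta\sin A_0
=\sqrt{1-\frac{\sin^2\theta}{\sin^2\alpha}}\ge1-\xi\ge\frac12 .
\]
Among any three negative bearings two are thus linked, and $k\le2$.

If $\xi\le x(\omega)$, then $k=0$. If $x(\omega)<\xi<\frac12-x(\omega)$, let $\xi'=\min\{\xi,\frac12-\xi\}$. Then $\xi'>x(\omega)$, so some bearing $u'$ is negative at $n(\xi',\omega)$, and hence also at $n(\xi,\omega)$. By Fact \ref{f:link}, it is linked to every bearing that is negative at $n(\xi,\omega)$. So $k=1$.
\end{proof}

The next fact uses the convexity of $C$. It supplies the margin that absorbs the weight $\rho$, even when $C$ is very thin.

\begin{fact}\label{f:convex}
$\av{x(1-x)}+\av x^2\ge\av x/4400$.
\end{fact}

\begin{proof}
Let $B=\{\omega:x(\omega)\ge\frac12\}$, let $\mu$ be its length, and let $z=\av{x\mathbf 1_{B^c}}$. Then
\[
\av x\le z+\frac{\mu}{2\pi},\qquad z\le2\av{x(1-x)} .
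\]
This settles the case $\mu=0$. If $\mu\ge\pi/4$, then $\av x\ge\frac1{16}$, and the term $\av x^2$ suffices.

Let $0<\mu<\pi/4$. The points within angle $\mu/7$ of some $-\omega_j$ have total length at most $6\mu/7$, so we can choose $\omega\in B$ outside this set. By (P2), there is a $j$ for which the angle $\psi$ between $\omega$ and $\omega_j$ is at least $\pi/2$. As $\psi\le\pi-\mu/7$, we have $\sin\psi\ge\sin(\mu/7)\ge\mu/8$. For $0\le s\le2\mu$, the unit vector at angle $s$ from $\omega$ toward $\omega_j$ is
\[
\omega(s)=\frac{\sin(\psi-s)\,\omega+(\sin s)\,\omega_j}{\sin\psi}.
\]
Its two coefficients are nonnegative, and their sum is at most $1+2s/\sin\psi\le33$.

Let $r\in(0,\pi/3]$ be given by $1-\cos r=a/2$. The convex cone over $\overline C$ contains $c$, $c+(\tan r)\omega$ and $c+(\tan r)\omega_j$. It therefore contains $c+\frac1{33}(\tan r)\omega(s)$, whose angle with $c$ is at least $r/33$. It follows that
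\[
x(\omega(s))\ge\frac{1-\cos(r/33)}{a}\ge\frac{1-\cos r}{33^2a}=\frac1{2178}.
\]
The vectors $\omega(s)$ fill an arc of length $2\mu$, of which at least half lies outside $B$. So $\mu/(2\pi)\le2178z$, and $\av x\le2179z\le4358\av{x(1-x)}$.
\end{proof}

We can now prove Lemma \ref{lem:main}, first for $v=F(U)$. If $C$ is empty, then $v=0$ and both sides of \eqref{eq:key} vanish. Otherwise put $\sigma=\av x/16\le\frac1{16}$. The definition of $b$ reads $b=1-a(\frac12+\sigma)$. So $n\cdot c<b$ outside the cap, and inside it
\[
n(\xi,\omega)\cdot c-b=a\big(\tfrac12+\sigma-\xi\big).
\]
Define
\[
f(n)=(n\cdot c-b)\mathbf 1_C(n)-\big(k(n)-1\big)_+(n\cdot c-b)_+ .
\]
Since $n\cdot v-v_0=(v_0/b)(n\cdot c-b)$, we must show that $\int f\rho\,dn\ge0$.

Fix $\omega$ and write $x=x(\omega)$. The first term of $f/a$ has integral
\[
\int_0^x\big(\tfrac12+\sigma-\xi\big)\,d\xi=\tfrac12x(1-x)+\sigma x .
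\]
For the second term, let $\eta=(\min\{x,\frac12-x\})_+$, so that $\eta^2\le\frac12x(1-x)$ and $\eta\le2x(1-x)$. By Fact \ref{f:k}, the factor $(k-1)_+$ is zero for $\xi<\frac12-\eta$, at most $1$ for $\xi\le\frac12$, and at most $13$ elsewhere. Hence
\[
\int_0^{1/2+\sigma}(k-1)_+\big(\tfrac12+\sigma-\xi\big)\,d\xi
\le\tfrac12\eta^2+\sigma\eta+\tfrac{13}2\sigma^2
\le\tfrac38x(1-x)+\tfrac{13}2\sigma^2 .
\]
We subtract, integrate over $\omega$, and apply Fact \ref{f:convex}:
\[
\int_{S^2}f\,dn\ge2\pi a^2\Big(\tfrac18\av{x(1-x)}+\tfrac{19}{512}\av x^2\Big)
\ge\frac{2\pi a^2\av x}{32\cdot4400}=\frac{a|C|}{140800}.
\]
Write $f=f_+-f_-$. The function $f_+$ vanishes outside $C$ and is at most $a$, so $\int f_-\le\int f_+\le a|C|$. Consequently
\[
\int f\rho\,dn\ge e^{-\delta}\Big(\int f\,dn-(e^{2\delta}-1)\int f_-\,dn\Big)
\ge e^{-\delta}a|C|\Big(\frac1{140800}-(e^{2\delta}-1)\Big)\ge0 .
\]

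It remains to pass from $F$ to $\mathcal F$. Let $U$ be arbitrary, and take a sequence $U'\to U$ with $F(U')\to v$. Fix a direction $n$ orthogonal to no entry of $U$. For $U'$ close to $U$, corresponding entries have the same sign at $n$, and unlinked pairs remain unlinked. So eventually $\mathbf 1_{C(U')}(n)=\mathbf 1_{C(U)}(n)$ and $k_{U'}(n)\ge k_U(n)$. Dominated convergence on the left of \eqref{eq:key} and Fatou's lemma on the right give \eqref{eq:key} for $U$ and $v$. The left side is affine in $v$ and the right side is convex in $v$, so the inequality extends to all of $\mathcal F(U)$. \qed

\bigskip
\begin{center}{\bf Appendix 2: Separation of the segments in Theorem \ref{thm:lower}}\end{center}

The \emph{family} of a bar consists of the bar and all segments descending from it. The heights in the family of a bar of level $k+1$ differ from the height of that bar by at most
\[
\sum_{j=k+1}^{m-1}2h_j=\tfrac12h_k-5 .
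\]
The four children of a bar of level $k$ are at relative heights $\pm h_k$ and $\pm2h_k$. So their families are more than $1$ apart from one another and from the parent bar.

Take two segments that are not attached to each other. Consider the bar of greatest level $k$ whose family contains both. By the preceding paragraph, we may assume that one of the two is a post of this bar. There are three possibilities for the other segment.
\begin{itemize}
\item It is the second post of the bar. The distance is then $2L$.
\item It is a bar attached to the second post. Its half-length is at most $2L-10$, even after prolongation, so the distance is at least $10$.
\item It is a later descendant. It then stays at least $L\sqrt{k+2}$ from the axis, while the post is at distance $L\sqrt{k+1}$ from the axis. The distance is at least $L/(2\sqrt{m+1})$.
\end{itemize}
In each case the distance exceeds $1$, as required. \qed

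\end{document}
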